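\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof that the Fisher-Rao curvature of beta distributions lies between $-1/2$ and $0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Le Brigant and Puechmorel that the Fisher-Rao metric of beta distributions has negative sectional curvature $K$, bounded from below. We express $K$ through the slopes of chords of two functions of one variable. Both assertions then follow from elementary inequalities for the function $t/(1-e^{-t})$. The same inequalities give the optimal bounds $-1/2<K<0$ on the whole parameter space, which proves the lower bound conjectured by Le Brigant, Preston and Puechmorel.
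\end{abstract}

\section{Introduction}

Information geometry turns a parametric family of probability distributions into a Riemannian manifold, with the Fisher information as metric tensor. The curvature of this metric governs the behavior of geodesics and centroids. For univariate Gaussian distributions it is constant and equal to $-1/2$. For beta distributions it is a quotient of two expressions in the polygamma functions, and both involve cancellations that hide its sign and its size.

Le Brigant and Puechmorel \cite[Proposition 5]{lp2019} found that the curvature $K$ of the beta family is negative and bounded from below. They reduce negativity to the subadditivity of $\psi'/\psi''$, where $\psi$ is the digamma function, and take this from a paper of Yang \cite{yang2017}. For the lower bound, they compute the limits of $K$ along the boundary of the parameter space and then exchange a limit with an infimum, a step which calls for a uniformity that is not checked there. With Preston \cite{lpp2021}, they later extended negativity to Dirichlet distributions through an embedding in Minkowski space, whose principal curvatures they also estimate. That approach relies on Yang's work as well, and on the convexity of $1/\psi'$. Neither paper obtains an explicit lower bound, but the value $-1/2$ is conjectured for beta distributions in \cite[Section 4]{lpp2021}. Qi proved it when the two parameters are equal \cite[Theorem 5.1]{qi2021}, and showed that $K$ decreases along this diagonal \cite{qi2026}. To our knowledge the general case has remained open; see \cite[Conjecture 1.1]{qi2026}.

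Here we prove the theorem of \cite{lp2019} without quoting any polygamma inequality and without any analysis at the boundary. The idea is to regard $x\psi'(x)$ as a function of $1/x$. It is then an average of dilates of the convex function $t/(1-e^{-t})$, and the cancellations in the curvature are absorbed into slopes of chords, which are easy to bound.

Section \ref{sec:beta} contains the whole proof, which gives $-2<K<0$ (Proposition \ref{prop:main}). Section \ref{sec:sharp} goes beyond the original theorem: from the same inequalities we obtain the conjectured bound $K>-1/2$ (Proposition \ref{prop:sharp}).

\section{Curvature of the beta manifold}\label{sec:beta}

\subsection{The metric}

The beta distribution with parameters $\alpha,\beta>0$ has density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$. Throughout, we set $\gamma=\alpha+\beta$ and $\psi=(\ln\Gamma)'$, and we often write the argument of a function of one variable as an index. The Fisher-Rao metric is the Hessian of the potential $\varphi(\alpha,\beta)=\ln\Gamma(\alpha)+\ln\Gamma(\beta)-\ln\Gamma(\gamma)$, that is
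\begin{equation*}
g=\begin{bmatrix}\psi'_\alpha-\psi'_\gamma & -\psi'_\gamma\\ -\psi'_\gamma & \psi'_\beta-\psi'_\gamma\end{bmatrix},
\qquad d:=\det g=\psi'_\alpha\psi'_\beta-\psi'_\gamma(\psi'_\alpha+\psi'_\beta).
\end{equation*}
Its sectional curvature is denoted by $K=K(\alpha,\beta)$.

\subsection{The polygamma functions in the reciprocal variable}

The only facts about special functions that we use are the classical identities \cite[Chapters 4 and 5]{nist}
\begin{gather}
\psi'(x)=\sum_{k\geq0}\frac1{(x+k)^2}=\int_0^\infty\sigma(t)e^{-xt}dt,\qquad x>0,\label{eq:trigamma}\\
\sigma(t):=\frac{t}{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2=1+\frac t2+\sum_{k\geq1}\frac{2t^2}{t^2+4\pi^2k^2}.\label{eq:sigma}
\end{gather}
We normalize $\psi'$ and $\psi''$ by setting
\begin{equation}\label{eq:PQ}
P_x=x^2\psi'(x)=\sum_{k\geq0}\Big(\frac{x}{x+k}\Big)^2,\qquad
Q_x=-x^3\psi''(x)=2\sum_{k\geq0}\Big(\frac{x}{x+k}\Big)^3,
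\end{equation}
and we define, for $u\geq0$,
\begin{equation*}
F(u)=\int_0^\infty\sigma(us)e^{-s}ds,\qquad G(u)=F(u)+uF'(u).
\end{equation*}
With $u=1/x$, the integral in \eqref{eq:trigamma} reads $\psi'(x)=uF(u)$, whence $\psi''(x)=-u^2G(u)$. Thus
\begin{equation}\label{eq:FG}
F(1/x)=P_x/x,\qquad G(1/x)=Q_x/x,\qquad F(0)=G(0)=1.
\end{equation}

\begin{proposition}\label{prop:F}
For all $u>0$,
\begin{equation*}
\tfrac12<F'(u)<1,\qquad 0<uF''(u)\leq F'(u)-\tfrac12.
\end{equation*}
\end{proposition}
\begin{proof}
These inequalities hold with $\sigma$ in place of $F$. Indeed, \eqref{eq:sigma} gives for $t>0$
\begin{equation*}
\sigma''(t)=\frac{\frac t2\coth\frac t2-1}{2\sinh^2\frac t2}>0,\qquad
\frac{\sigma'(t)-\frac12}{t}=\sum_{k\geq1}\frac{16\pi^2k^2}{(t^2+4\pi^2k^2)^2}.
\end{equation*}
So $\sigma'$ increases from $\sigma'(0)=1/2$ to its limit $1$ at infinity. The series decreases in $t$, which means that $t\sigma''(t)\leq\sigma'(t)-1/2$. As $\sigma'$ and $\sigma''$ are bounded, we may differentiate under the integral sign:
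\begin{equation*}
F'(u)=\int_0^\infty\sigma'(us)\,se^{-s}ds,\qquad uF''(u)=\int_0^\infty us\,\sigma''(us)\,se^{-s}ds.
\end{equation*}
Since $se^{-s}ds$ is a probability measure, the inequalities pass from $\sigma$ to $F$.
\end{proof}

By the slope of a function $f$ on $[v,u]$ we mean $(f(u)-f(v))/(u-v)$.

\begin{corollary}\label{cor:slopes}
If $0\leq v<u$, the slopes $a$ of $F$ and $b$ of $G$ on $[v,u]$ satisfy
\begin{equation}\label{eq:slopes}
\tfrac12<a<1,\qquad 2a<b\leq 3a-\tfrac12.
\end{equation}
Moreover, for all $x>0$,
\begin{equation}\label{eq:values}
x+\tfrac12<P_x<x+1,\qquad P_x<Q_x<2P_x.
\end{equation}
\end{corollary}
\begin{proof}
Since $G'=2F'+uF''$, Proposition \ref{prop:F} says that $1/2<F'<1$ and $2F'<G'\leq3F'-1/2$. Averaging over $[v,u]$ gives \eqref{eq:slopes}. On $[0,1/x]$ the slopes are $a=P_x-x$ and $b=Q_x-x$ by \eqref{eq:FG}, which gives the first three inequalities of \eqref{eq:values}. The last one follows by comparing the two series in \eqref{eq:PQ} term by term.
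\end{proof}

\subsection{Sign and boundedness of the curvature}

For $x\in\{\alpha,\beta\}$, let $a_x$ and $b_x$ be the slopes of $F$ and $G$ on $[1/\gamma,1/x]$. The curvature takes a simple form in terms of these four numbers.

\begin{proposition}\label{prop:formula}
We have $d=D/(\alpha\beta\gamma^2)$ and $K=-N/(4D^2)$, where
\begin{align*}
D&=P_\beta\,a_\alpha+P_\alpha\,a_\beta,\\
N&=Q_\beta\,(P_\gamma b_\alpha-Q_\gamma a_\alpha)+Q_\alpha\,(P_\gamma b_\beta-Q_\gamma a_\beta).
\end{align*}
\end{proposition}
\begin{proof}
We start with the usual computation for a Hessian metric, see \cite{totaro2004} and \cite[Proposition 3]{lp2019}. In terms of the Christoffel symbols of the first kind, the curvature of any surface satisfies
\begin{equation*}
K\det g=\partial_1\partial_2g_{12}-\tfrac12(\partial_2^2g_{11}+\partial_1^2g_{22})+\sum_{k,l}g^{kl}(\Gamma_{12k}\Gamma_{12l}-\Gamma_{11k}\Gamma_{22l}).
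\end{equation*}
Here $g_{ij}=\partial_i\partial_j\varphi$, so the fourth derivatives of $\varphi$ cancel and $2\Gamma_{ijk}=\partial_i\partial_j\partial_k\varphi$. The vectors $(2\Gamma_{12k})_k$, $(2\Gamma_{11k})_k$ and $(2\Gamma_{22k})_k$ are therefore $w=-\psi''_\gamma(e_1+e_2)$, $w+\psi''_\alpha e_1$ and $w+\psi''_\beta e_2$, where $(e_1,e_2)$ is the standard basis. The bilinear form with matrix $d\,g^{-1}$ satisfies $\langle e_1,e_2\rangle=\psi'_\gamma$, $\langle e_1,w\rangle=-\psi''_\gamma\psi'_\beta$ and $\langle e_2,w\rangle=-\psi''_\gamma\psi'_\alpha$. Hence
\begin{equation*}
-4d^2K=\langle w+\psi''_\alpha e_1,w+\psi''_\beta e_2\rangle-\langle w,w\rangle
=\psi'_\gamma\psi''_\alpha\psi''_\beta-\psi''_\gamma(\psi'_\alpha\psi''_\beta+\psi'_\beta\psi''_\alpha).
\end{equation*}
On the other hand, \eqref{eq:FG} gives
\begin{equation}\label{eq:ab}
a_\alpha=\frac{\gamma P_\alpha-\alpha P_\gamma}{\beta},\qquad b_\alpha=\frac{\gamma Q_\alpha-\alpha Q_\gamma}{\beta},
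\end{equation}
and likewise with $\alpha$ and $\beta$ exchanged. Substituting these values, then using \eqref{eq:PQ}, we find
\begin{align*}
D&=\frac{1}{\alpha\beta}\Big(\gamma^2P_\alpha P_\beta-P_\gamma(\beta^2P_\alpha+\alpha^2P_\beta)\Big)=\alpha\beta\gamma^2d,\\
N&=\frac{\gamma}{\alpha\beta}\Big(\gamma P_\gamma Q_\alpha Q_\beta-Q_\gamma(\alpha P_\alpha Q_\beta+\beta P_\beta Q_\alpha)\Big)=(\alpha\beta\gamma^2)^2(-4d^2K).\qedhere
\end{align*}
\end{proof}

The theorem of Le Brigant and Puechmorel follows, with an explicit constant.

\begin{proposition}\label{prop:main}
For all $\alpha,\beta>0$, we have $-2<K(\alpha,\beta)<0$.
\end{proposition}
\begin{proof}
By Corollary \ref{cor:slopes}, $2a_x<b_x<3a_x$ and $P_\gamma<Q_\gamma<2P_\gamma$, so that
\begin{equation*}
0<P_\gamma b_x-Q_\gamma a_x<2P_\gamma a_x,\qquad x\in\{\alpha,\beta\}.
\end{equation*}
Since $0<Q<2P$, this gives $0<N<4P_\gamma D$. By the same corollary,
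\begin{equation}\label{eq:D}
2D>P_\alpha+P_\beta>\gamma+1>P_\gamma.
\end{equation}
Therefore $0<N<8D^2$.
\end{proof}

As a by-product, \eqref{eq:D} contains the determinant bound of \cite[Proposition 7]{lp2019},
\begin{equation*}
\det g>\frac{1+\alpha+\beta}{2\alpha\beta(\alpha+\beta)^2}.
\end{equation*}

\section{The optimal lower bound}\label{sec:sharp}

No further property of the polygamma functions is needed to reach the best constant. We replace the two slopes $a_\alpha$ and $a_\beta$ by a weighted mean, using the two-term case of Chebyshev's sum inequality, and conclude by the inequality of arithmetic and geometric means.

\begin{proposition}\label{prop:sharp}
For all $\alpha,\beta>0$, we have $K(\alpha,\beta)>-1/2$.
\end{proposition}
\begin{proof}
By symmetry we may assume $\alpha\leq\beta$. Set
\begin{equation*}
p=P_\alpha+P_\beta,\qquad q=Q_\alpha+Q_\beta,\qquad m=D/p.
\end{equation*}
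Then $m$ is a weighted mean of $a_\alpha$ and $a_\beta$, and $a_\alpha\geq m\geq a_\beta>1/2$ because $F$ is convex. On the interval $[0,1/x]$, the bounds on $b$ in \eqref{eq:slopes} read
\begin{equation}\label{eq:Q}
2P_x-x<Q_x\leq3P_x-2x-\tfrac12.
\end{equation}

We first bound $N$ by a product. For $x\in\{\alpha,\beta\}$, the inequalities \eqref{eq:slopes}, \eqref{eq:Q} and $P_\gamma<\gamma+1$ give
\begin{equation*}
P_\gamma b_x-Q_\gamma a_x<P_\gamma(3a_x-\tfrac12)-(2P_\gamma-\gamma)a_x=\gamma a_x+P_\gamma(a_x-\tfrac12)<\ell(a_x),
\end{equation*}
where $\ell(a)=\gamma a+(\gamma+1)(a-\frac12)$. The function $P$ is increasing by \eqref{eq:PQ}. The quotient $Q_x/P_x=(G/F)(1/x)$ is decreasing in $x$, since $FG'-GF'>(2F-G)F'>0$ (this monotonicity is known, see \cite{alzer2001}). Writing $\delta=P_\beta(a_\alpha-m)=P_\alpha(m-a_\beta)\geq0$, we deduce
\begin{align}
Q_\beta a_\alpha+Q_\alpha a_\beta-qm&=\delta\Big(\frac{Q_\beta}{P_\beta}-\frac{Q_\alpha}{P_\alpha}\Big)\leq0,\label{eq:cheb1}\\
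a_\alpha+a_\beta-2m&=\delta\Big(\frac1{P_\beta}-\frac1{P_\alpha}\Big)\leq0.\label{eq:cheb2}
\end{align}
As $\ell$ is affine and increasing, \eqref{eq:cheb1} yields
\begin{equation*}
N<Q_\beta\,\ell(a_\alpha)+Q_\alpha\,\ell(a_\beta)\leq q\,\ell(m).
\end{equation*}

Next we bound the sum of the positive numbers $q$ and $2\ell(m)$. By convexity, the slope $P_x-x$ of $F$ on $[0,1/x]$ is at most its slope $a_x$ on $[1/\gamma,1/x]$. So \eqref{eq:Q} gives $Q_x\leq2P_x-x+a_x-1/2$ for $x\in\{\alpha,\beta\}$. Adding these two inequalities and using \eqref{eq:cheb2}, we get $q\leq2p-\gamma+2m-1$. Since $\gamma+1<p$ and $m>1/2$, it follows that
\begin{equation*}
q+2\ell(m)\leq2p+(\gamma+1)(4m-2)<4pm=4D.
\end{equation*}
Finally,
\begin{equation*}
2N<q\cdot2\ell(m)\leq\Big(\frac{q+2\ell(m)}{2}\Big)^2<4D^2,
\end{equation*}
which is the claim, by Proposition \ref{prop:formula}.
\end{proof}

The constants $0$ and $-1/2$ cannot be improved, as the limits in \cite[Proposition 4]{lp2019} show. They are quickly recovered in our notation.

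\begin{corollary}
The range of $K$ is the open interval $(-1/2,0)$.
\end{corollary}
\begin{proof}
Take $\alpha=\beta$. As $x\to0$, the series \eqref{eq:PQ} give $P_x\to1$ and $Q_x\to2$. So when $\alpha\to0$, we have $a_\alpha\to1$ and $b_\alpha\to2$ by \eqref{eq:ab}, whence $D\to2$, $N\to0$ and $K\to0$. As $x\to\infty$, we have $P_x\sim Q_x\sim x$ by \eqref{eq:FG}. When $\alpha\to\infty$, we also have $a_\alpha\to F'(0)=1/2$, and $b_\alpha\to1$ by \eqref{eq:slopes}, whence $D\sim\alpha$, $N\sim2\alpha^2$ and $K\to-1/2$. The result follows from the continuity of $K$ and Propositions \ref{prop:main} and \ref{prop:sharp}.
\end{proof}

\section{Conclusion and open question}

Once the curvature of the beta manifold is written in terms of slopes in the variable $1/x$, its sign and its optimal lower bound come down to the inequalities $1/2<\sigma'<1$ and $0<t\sigma''\leq\sigma'-1/2$ for $\sigma(t)=t/(1-e^{-t})$. It is also observed numerically in \cite{lpp2021} that $K$ decreases in each of its two variables. We do not prove this stronger property, for which Proposition \ref{prop:formula} may be a useful starting point.

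\end{document}
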